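\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\E{\mathbb E}
\def\P{\mathcal P}
\def\Sym{\mathfrak S}
\def\bW{\mathbf W}
\def\x{\mathbf x}
\def\p{\mathbf p}
\def\bpsi{\boldsymbol\psi}
\def\allone{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Structure Theorem for Independent Products\\ of Stochastic Matrices and in Compact Metrizable Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic structure of backward products of $n\times n$ random stochastic matrices, assuming only that the factors are independent. Every such chain determines an integer $r$ and a permutation group $G$ on $r$ points. For a deterministic, time-dependent choice of $r$ agents, the corresponding rows of the product converge in distribution, and almost surely modulo $G$. Every other row is asymptotically a convex combination of these. The chain is almost surely ergodic if and only if $r=1$, whereas its expectation is ergodic if and only if $G$ is transitive. Replacing averaging by random adaptation changes neither $r$ nor $G$. The proof rests on an extension of the Kloss--Csisz\'ar convergence theorem from compact groups to all compact metrizable semigroups, with a deterministic centering that asymptotically loses no information. This extension also classifies the time-reversed dynamics, and it applies to chains switched by a finite nonhomogeneous Markov chain and to independent nonexpansive maps of a compact space.
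\end{abstract}

\section{INTRODUCTION}
The long-run behavior of averaging over a random network is that of a product $W(t-1)\cdots W(s)$ of random stochastic matrices. Two cases have a structure theory that needs no further hypotheses: deterministic factors~\cite{kolmogorov,blackwell,sonin} and i.i.d.\ factors~\cite{rosenblatt}.

Their common generalization, independent factors with time-varying laws, is the standard model for gossip and link failures in a changing network. Here the available convergence theorems assume that agents retain some self-confidence and that influence is suitably balanced~\cite{tn2011,tn2014}. Without such assumptions, the product need not converge even in distribution, and the expected chain can be ergodic although no realization is.

Parasnis, Verma, Franceschetti and Touri~\cite{source} found a class for which neither assumption is needed. In their \textit{random adaptation} dynamics, each agent copies the state of one other agent, chosen independently of all other choices. They showed that agreement is reached in finite time exactly when the expected chain is ergodic, and they identified its absolute probability sequence with the law of the surviving opinion. We ask what replaces these statements for an arbitrary independent chain, ergodic or not. Our answer has four parts.
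\begin{enumerate}[leftmargin=0cm,itemindent=.5cm,labelwidth=\itemindent,labelsep=0cm,align=left]
\item \textbf{\textit{Convergence in Compact Semigroups:}} Products of independent elements of any compact metrizable semigroup, multiplied by suitable deterministic elements, converge in distribution, and almost surely (\textit{a.s.}) modulo a compact subgroup. The original product is asymptotically a left multiple of the centered one (Theorem~\ref{thm:semigroup}).
\item \textbf{\textit{The Structure of Independent Chains:}} For independent stochastic matrices, the subgroup is a permutation group $G$ on $r$ points, and the centering selects $r$ agents. There are also deterministic partitions of the agents into $r$ blocks, and the selected agents listen to these blocks according to elements of $G$, up to errors with summable expectations (Theorem~\ref{thm:matrix}).
\item \textbf{\textit{What the Expected Chain Detects:}} The extreme absolute probability sequences of the realized chain correspond to the $r$ points, and those of the expected chain to the orbits of $G$ (Theorem~\ref{thm:orbits}). This yields criteria for agreement that allow arbitrary dependence among the agents within a time step.
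\item \textbf{\textit{Variants:}} We classify the solutions of the time-reversed dynamics. We also treat chains switched by a finite Markov chain, and independent nonexpansive updates of a compact state space, such as random Friedkin--Johnsen updates.
\end{enumerate}
Section~\ref{sec:examples} shows by examples that the group, the centering and the independence assumption are all needed.

\textit{Related works:} For compact groups, convergence in distribution after deterministic shifts is due to Kloss~\cite{kloss}. Csisz\'ar~\cite{csiszar} treated locally compact groups and proved \textit{a.s.}\ convergence modulo a compact subgroup. His construction of an idempotent measure along a subsequence is known to work in compact semigroups, and it is our first step. The convergence theorems that we know for nonidentical factors in semigroups restrict the semigroup or the laws; see~\cite{bm} and~\cite[Ch.~2]{hm}. A new difficulty in a semigroup is that a shift can destroy information: multiplication by a zero element makes every product converge. To our knowledge, a centering along the full sequence that loses no information was not available for general compact metrizable semigroups, or for stochastic matrices.

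The deterministic theory of Kolmogorov, Blackwell, Cohn and Sonin is surveyed in~\cite{sonin} and applied to consensus in~\cite{bolouki}. Our blocks play the role of its \textit{jets}. Sonin bounds a weighted flow involving all agents, whereas our series is unweighted and involves the selected agents only. Deterministic doubly stochastic products converge up to permutations~\cite{tn2012}. Touri and Nedi\'c~\cite{tn2014} prove \textit{a.s.}\ convergence without centering, and identify the clusters, for weakly aperiodic chains with a uniformly positive absolute probability process. The time-reversed dynamics is a discrete Tsirelson equation. Its solutions were classified for the circle~\cite{yor}, for compact groups~\cite{hy}, and for i.i.d.\ maps of a finite set~\cite{isy}. For i.i.d.\ maps, $r$ is the coalescence number of~\cite{gh}, and the equipartition in Corollary~\ref{cor:equi} goes back to Friedman~\cite{friedman}.

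\textit{Notation:} Let $[n]=\{1,\dots,n\}$. We write $\P_{k\times l}$ for the $k\times l$ row-stochastic matrices and $\Sym_k$ for the $k\times k$ permutation matrices, which we also view as permutations of $[k]$. A stochastic matrix is \textit{binary} if its entries are $0$ or $1$. For matrices, $d(M,M')=\max_i\sum_j|M_{ij}-M'_{ij}|$. Multiplication by a stochastic matrix, on either side, does not increase this distance. We set $W(t:s)=W(t-1)\cdots W(s)$, with $W(s:s)$ the identity, and $\bW=\{W(t)\}_{t\ge0}$.

For laws $\mu$ and $\nu$, we write $\mu\nu$ for the law of the product of independent samples, and we identify a point with its point mass. On compact spaces this product is weakly continuous, and $\supp(\mu\nu)=\supp\mu\,\supp\nu$. The Haar probability measure of a compact group $G$ is $m_G$. Between laws, $d$ denotes the Wasserstein-1 distance, which metrizes weak convergence.

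\section{INDEPENDENT CHAINS AND THEIR ADAPTATION DYNAMICS}
An \textit{independent chain} is a sequence of independent random matrices $W(t)\in\P_{n\times n}$. Their laws may vary arbitrarily with $t$, and the entries of one matrix may be arbitrarily dependent. The chain drives the averaging dynamics $\x(t+1)=W(t)\x(t)$, and its \textit{expected chain} is $Q(t)=\E[W(t)]$.

Given $\bW$, let agent $i$ choose agent $j$ at time $t$ with probability $W_{ij}(t)$, independently over $i$ and $t$. Let $A(t)$ be the binary stochastic matrix that records these choices. Then $\{A(t)\}$ is again an independent chain, $\E[A(t:s)\mid\bW]=W(t:s)$, and the \textit{adaptation dynamics} is
\begin{equation}\label{eq:adapt}
\x(t+1)=A(t)\x(t).
\end{equation}
If $\bW$ is deterministic, this is the model of~\cite{source}. If each $W(t)$ is binary, then $A(t)=W(t)$, so~\eqref{eq:adapt} also covers agents whose choices are dependent.

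More generally, let the $W(t)$ be independent random elements of a \textit{compact metrizable semigroup} $S$, that is, a compact metric space with a jointly continuous associative product. We adjoin an identity if there is none. The given metric $d_0$ can be replaced by $d(x,y)=\sup_{u,v\in S}d_0(uxv,uyv)$, which induces the same topology by uniform continuity. We therefore assume that
\begin{equation}\label{eq:nonexp}
d(uxv,uyv)\le d(x,y)\qquad\text{for all }u,v,x,y\in S.
\end{equation}
The same inequality then holds for laws. The identity of a subgroup of $S$ is an idempotent, which need not be the identity of $S$. We denote the law of $W(t:s)$ by $\mu_{t:s}$.

\section{MAIN RESULTS}
Our limits will be the following random analogues of absolute probability sequences.

\begin{definition}[\textbf{Reversed Process}]
Let $S$ act continuously on the right on a compact metric space $X$, for instance on $S$ itself. A \textit{reversed process} is an $X$-valued process $\{Y(t)\}_{t\ge0}$, possibly on an enlarged probability space, such that $Y(t)=Y(t+1)W(t)$ and $Y(t)$ is independent of $(W(0),\dots,W(t-1))$ for every $t$.
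\end{definition}

The laws $\lambda_t$ of a reversed process satisfy $\lambda_s=\lambda_t\mu_{t:s}$ for $s\le t$. Conversely, by Kolmogorov's extension theorem, every such family of laws comes from a reversed process, and it determines the joint law of $(\bW,Y)$. If a group $G$ multiplies the values of $Y$ on the left, we call $Y$ \textit{$G$-invariant} when $g\lambda_t=\lambda_t$ for all $g\in G$ and all $t$. In that case, $(\bW,gY)$ has the same law as $(\bW,Y)$.

\begin{theorem}\label{thm:semigroup}
Let $\{W(t)\}$ be independent random elements of a compact metrizable semigroup $S$. There exist a compact subgroup $G\subseteq S$ with identity $e$, deterministic elements $a_t\in eS$ and $b_t\in Se$, and a $G$-invariant reversed process $Y$ in $eS$, with laws $\lambda_t$, such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \emph{Separation.} As $s\to\infty$, we have $\sup_{t\ge s}d\big(a_tW(t:s)b_s,\,G\big)\to0$ a.s.
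\item \emph{Convergence.} For every $s$, as $t\to\infty$, we have $d\big(a_tW(t:s),\,GY(s)\big)\to0$ a.s., and $(\bW,a_tW(t:s))$ converges in distribution to $(\bW,Y(s))$.
\item \emph{Completeness.} For every $s$, as $t\to\infty$, we have $d\big(W(t:s),\,SY(s)\big)\to0$ a.s. Moreover, there are laws $\rho_t=\rho_tm_G$, not depending on $s$, such that $d(\mu_{t:s},\rho_t\lambda_s)\to0$.
\end{enumerate}
\end{theorem}

Thus $\bW$ determines the orbit $GY(s)$, and the centered product equidistributes on this orbit. Parts (ii) and (iii) give
\begin{equation}\label{eq:lossless}
d\big(W(t:s),\,Sa_tW(t:s)\big)\to0\quad\textit{a.s.},
\end{equation}
which is the sense in which the centering loses no information.

\begin{proof}
We first find $G$ and $Y$ along a subsequence of times. The main step is then to choose $a_t$ and $b_t$ so that an estimate along this subsequence controls all pairs of times at once.

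\subsubsection*{Construction of the Group and the Reversed Process}
As in~\cite{csiszar}, a diagonal argument gives times $0=\tau_0<\tau_1<\cdots$ and laws $\nu_s,\omega$ such that $\mu_{\tau_i:s}\to\nu_s$ for every $s$, and $\nu_{\tau_i}\to\omega$. Clearly $\nu_s=\nu_t\mu_{t:s}$. Taking $t=\tau_i\to\infty$ gives $\nu_s=\omega\nu_s$, and then taking $s=\tau_i\to\infty$ gives $\omega=\omega\omega$.

Let $K=\supp\omega$, and let $e$ and $G=eKe$ be as in Lemma~\ref{lem:idempotent} of the Appendix. Put $\lambda_s=e\nu_s=e\omega\nu_s$. By that lemma,
\begin{equation}\label{eq:basic}
\lambda_s=\lambda_t\mu_{t:s},\qquad g\lambda_s=\lambda_s\ \ (g\in G),\qquad \nu_s=\omega\lambda_s,\qquad \lambda_{\tau_i}\to e\omega,\qquad\lambda_{\tau_i}e\to m_G.
\end{equation}
Let $Y$ be a reversed process with laws $\lambda_t$. Thinning $\{\tau_i\}_{i\ge1}$ changes none of these objects, so we may assume that
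\begin{equation}\label{eq:summable}
\sum_i\E\,d\big(Y(\tau_i)e,G\big)<\infty.
\end{equation}

\subsubsection*{Proof of Completeness}
The function $\phi(y,x)=d(x,Syx)$ is continuous. We claim that it vanishes on $eK\times\supp\nu_s$. By~\eqref{eq:basic}, each $x\in\supp\nu_s$ has the form $kz$ with $k\in K$ and $z=ez$. For $y\in eK$, the element $g=yke$ lies in $G$, and $yx=gz$. Hence $x=kg^{-1}yx$, as claimed.

The pair $(Y(\tau_i),W(\tau_i:s))$ has independent components, so its law converges to $e\omega\otimes\nu_s$. Since $Y(\tau_i)W(\tau_i:s)=Y(s)$, it follows that $d(W(\tau_i:s),SY(s))\to0$ in probability. By~\eqref{eq:nonexp}, $d(W(t:s),SY(s))$ is nonincreasing in $t$. It therefore tends to $0$ \textit{a.s.}

For $\tau_i\le t<\tau_{i+1}$, put $\rho_t=\mu_{t:\tau_i}\,\omega\,m_G$. Then $\rho_t\lambda_s=\mu_{t:\tau_i}\nu_s$, so $d(\mu_{t:s},\rho_t\lambda_s)\le d(\mu_{\tau_i:s},\nu_s)\to0$. This proves (iii).

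\subsubsection*{Proof of Separation}
By Lemma~\ref{lem:dense}, there is a positive function $c(\cdot)$, depending only on $S$, such that every law on $S$ has a \textit{dense point}: a point whose closed $\eps$-ball has mass at least $c(\eps)$ for every $\eps>0$. Let $a_t$ be a dense point of $\lambda_t$. For $s\in I_i:=\{\tau_i,\dots,\tau_{i+1}-1\}$, let $b_s$ be a dense point of $\mu_{s:\tau_i}e$. A dense point lies in the support, so $a_t\in eS$, $b_s\in Se$ and $b_{\tau_i}=e$.

Fix $i$ and $\eps>0$. For $t\ge\tau_i$ and $s\in I_i$, define the events
\begin{align*}
B_t&=\big\{d(a_tW(t:s')b_{s'},G)>3\eps\text{ for some }s'\in I_i\text{ with }s'\le t\big\},\\
D_s&=\big\{d(Y(s)b_s,G)>2\eps\big\}.
\end{align*}
We use the argument behind the L\'evy--Ottaviani maximal inequality twice, once in each direction of time.

If $B_t$ occurs and $d(Y(t),a_t)\le\eps$, then some $D_s$ occurs, by~\eqref{eq:nonexp}. The event that $t$ is the \textit{first} time at which $B_t$ occurs depends only on $W(0),\dots,W(t-1)$, and so it is independent of $Y(t)$. Summing over $t$ gives
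\[
\Pr\Big(\bigcup_{s\in I_i}D_s\Big)\ge c(\eps)\Pr\Big(\bigcup_{t\ge\tau_i}B_t\Big).
\]
If $D_s$ occurs and $d(W(s:\tau_i)e,b_s)\le\eps$, then $d(Y(\tau_i)e,G)>\eps$. The event that $s$ is the \textit{last} element of $I_i$ at which $D_s$ occurs depends only on $Y(\tau_{i+1})$ and $W(s),\dots,W(\tau_{i+1}-1)$, and so it is independent of $W(s:\tau_i)$. Summing over $s$ gives
\[
\Pr\big(d(Y(\tau_i)e,G)>\eps\big)\ge c(\eps)\Pr\Big(\bigcup_{s\in I_i}D_s\Big).
\]
Together, these bounds yield
\[
\Pr\Big(\max_{s\in I_i}\,\sup_{t\ge s}d(a_tW(t:s)b_s,G)>3\eps\Big)\le\frac{\E\,d(Y(\tau_i)e,G)}{\eps\,c(\eps)^2}.
\]
Now~\eqref{eq:summable} and the First Borel--Cantelli Lemma prove (i). Since $b_{\tau_i}=e$, we also have
\begin{equation}\label{eq:aligned}
\liminf_{s\to\infty}\E\,d(Y(s)b_s,G)=0.
\end{equation}

\subsubsection*{Proof of Convergence}
Let $\eps_\ell=\sup_{t\ge\ell}d(a_tW(t:\ell)b_\ell,G)$ and $\eta_\ell=d(Y(\ell)b_\ell,G)$. By (i) and~\eqref{eq:aligned}, $\liminf_\ell(\eps_\ell+\eta_\ell)=0$ \textit{a.s.} Fix an outcome for which this and (iii) hold, and let $\ell\ge s$. Choose $g\in G$ with $d(Y(\ell)b_\ell,g)=\eta_\ell$, and choose $x_t\in S$ with $d(W(t:\ell),x_tY(\ell))\to0$. Then
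\[
\limsup_{t\to\infty}d(a_tx_tg,G)\le\eps_\ell+\eta_\ell.
\]
Multiplying on the right by $g^{-1}Y(s)$ gives the same bound for $d(a_tx_tY(s),GY(s))$. Also, $d(W(t:s),x_tY(s))\to0$, because $Y(s)=Y(\ell)W(\ell:s)$. Hence $\limsup_td(a_tW(t:s),GY(s))\le\eps_\ell+\eta_\ell$ for every $\ell\ge s$, which proves the \textit{a.s.}\ assertion.

In particular, $Y(s)$ is a limit of elements of $Ga_tW(t:s)$, so $\eta_s\le\eps_s$. Since $\lambda_sb_s$ is $G$-invariant, we obtain
\begin{equation}\label{eq:haar}
d(Y(s)b_s,G)\to0\ \ \textit{a.s.}\qquad\text{and}\qquad\lambda_sb_s\to m_G.
\end{equation}

Next, let $\kappa$ be the limit of $a_t\rho_t$ along any convergent subsequence. It is carried by $eSe$, and by (iii), $a_t\mu_{t:s}\to\kappa\lambda_s$ along this subsequence for every $s$. The mean distance to $G$ under $\kappa\lambda_sb_s$ is thus at most $\E\eps_s$, which tends to $0$. By~\eqref{eq:haar}, $\kappa m_G$ is carried by $G$. So every $x\in\supp\kappa$ satisfies $x=xe\in G$, and $\kappa\lambda_s=\lambda_s$. This proves that $a_t\mu_{t:s}\to\lambda_s$ along the full sequence.

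Finally, for $\ell\ge s$, the factor $a_tW(t:\ell)$ is independent of $(W(0),\dots,W(\ell-1))$ and converges in distribution to $Y(\ell)$. Therefore $a_tW(t:s)$ converges to $Y(s)$ in distribution jointly with these $\ell$ factors. As $\ell$ is arbitrary, (ii) follows.
\end{proof}

\begin{remark}\label{rem:any}
The last part of the proof did not use how $a_t$ and $b_t$ were chosen. With the same $G$ and $Y$, assertions (ii) and~\eqref{eq:haar} hold for all deterministic $a_t\in eS$ and $b_t\in Se$ that satisfy (i) and~\eqref{eq:aligned}.
\end{remark}

\begin{remark}
The group is unique up to isomorphism. Suppose that primed objects also satisfy (i)--(iii), and let $\kappa,\kappa'$ be limit points of $m_Ga_t\rho'_t$ and $m_{G'}a'_t\rho_t$. Then $\lambda_s=\kappa\lambda'_s$ and $\lambda'_s=\kappa'\lambda_s$, so~\eqref{eq:haar} gives $\kappa\kappa'=m_G$ and $\kappa'\kappa=m_{G'}$. Pick $u\in\supp\kappa$ and $v\in\supp\kappa'$ with $uv=e$. Then $g\mapsto vgu$ is a homomorphism from $G$ to $G'$, with inverse $g'\mapsto ug'v$.
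\end{remark}

We now return to stochastic matrices. A binary matrix $L\in\P_{r\times n}$ selects $r$ agents, which we call \textit{leaders}. A binary matrix $C\in\P_{n\times r}$ assigns each agent to one of $r$ \textit{blocks}. The $(a,b)$ entry of $LW(t:s)C$ is the total weight that leader $a$ at time $t$ gives to block $b$ at time $s$. Theorem~\ref{thm:semigroup} alone does not provide binary centerings or summable errors for $\{W(t)\}$. We obtain both from the adaptation dynamics.

\begin{theorem}\label{thm:matrix}
Let $\{W(t)\}$ be an independent chain in $\P_{n\times n}$. There exist $r\in[n]$, a subgroup $G\subseteq\Sym_r$, deterministic binary matrices $L(t)\in\P_{r\times n}$ and $C(t)\in\P_{n\times r}$, and a $G$-invariant reversed process $\Pi$ in $\P_{r\times n}$, with laws $\lambda_t$, such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Almost surely, $L(t)A(t:s)C(s)\in G$ for all large $s$ and all $t\ge s$. Moreover,
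\begin{equation}\label{eq:sep}
\lim_{s\to\infty}\sup_{t\ge s}d\big(L(t)W(t:s)C(s),G\big)=0\ \text{ a.s.},\qquad \sum_{t=0}^\infty\E\,d\big(L(t+1)W(t)C(t),G\big)<\infty.
\end{equation}
\item For every $s$, we have $d(L(t)W(t:s),G\,\Pi(s))\to0$ a.s., and $(\bW,L(t)W(t:s))$ converges in distribution to $(\bW,\Pi(s))$. As $s\to\infty$, we have $d(\Pi(s)C(s),G)\to0$ a.s.\ and $\lambda_sC(s)\to m_G$.
\item For every $s$, we have $d(W(t:s),\P_{n\times r}\Pi(s))\to0$ a.s. There are laws $\rho_t=\rho_tm_G$ on $\P_{n\times r}$, not depending on $s$, such that $d(\mu_{t:s},\rho_t\lambda_s)\to0$.
\item Suppose that deterministic $L'(t)\in\P_{k\times n}$ and $C'(t)\in\P_{n\times k}$ and a subgroup $H\subseteq\Sym_k$ satisfy
\begin{equation}\label{eq:cert}
\lim_{s\to\infty}\limsup_{t\to\infty}\E\,d\big(L'(t)W(t:s)C'(s),H\big)=0.
\end{equation}
Then $k\le r$, and if $k=r$, then $H$ contains a conjugate of $G$.
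\end{enumerate}
In particular, the chain determines $r$ and the conjugacy class of $G$. Both are the same for $\{A(t)\}$ as for $\{W(t)\}$.
\end{theorem}

For the averaging dynamics started at time $s$, the entries of $\Pi(s)\x(s)$ are $r$ limiting opinions. The leaders asymptotically hold these opinions, in an order that $G$ keeps shuffling, and every other agent holds a mixture of them.

\begin{proof}
We apply Theorem~\ref{thm:semigroup} to both chains and compare the results.

\subsubsection*{Reduction to Permutations}
Apply Theorem~\ref{thm:semigroup} to $\{W(t)\}$ in $S=\P_{n\times n}$. The idempotent matrix $e$ is the limit of its own powers, so $e=R_0L_0$. Here the rows of $L_0\in\P_{r\times n}$ are the stationary distributions of its $r$ recurrent classes, and $R_0\in\P_{n\times r}$ contains the absorption probabilities. Thus $L_0R_0=I$. A stochastic matrix with a stochastic inverse is a permutation matrix, so $g\mapsto L_0gR_0$ maps the group isomorphically onto a subgroup of $\Sym_r$. From now on, $G$ denotes this subgroup.

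Put $\Pi(s)=L_0Y(s)$, $\tilde L(t)=L_0a_t$ and $\tilde C(s)=b_sR_0$, and replace $\lambda_s,\rho_t$ by $L_0\lambda_s,\rho_tR_0$. Since $Y(s)=R_0\Pi(s)$, assertion (iii) holds. Also, $(\tilde L,\tilde C,G)$ satisfies~\eqref{eq:cert}.

Now do the same for $\{A(t)\}$ in the finite semigroup of binary stochastic matrices, where the two factors of the idempotent are binary. This gives an integer $r_A$, a subgroup $G_A\subseteq\Sym_{r_A}$, and binary matrices $L(t)$ and $C(t)$. Distinct binary matrices are at distance $2$. So separation says that, \textit{a.s.},
\begin{equation}\label{eq:exact}
L(t)A(t:s)C(s)\in G_A\quad\text{for all large $s$ and all }t\ge s.
\end{equation}

\subsubsection*{Proof of (iv)}
Let $\kappa$ be a limit point of $L'(t)\rho_t$ and $\kappa'$ a limit point of $\lambda_sC'(s)$. By (iii) and~\eqref{eq:cert}, $\kappa\kappa'$ is carried by $H$. Take $u\in\supp\kappa$, put $V=\supp\kappa'$, and take $v\in V$. Then $uV\subseteq H$ and $GV=V$. The matrix $u$ is $k\times r$ and $uv$ has rank $k$, so $k\le r$. If $k=r$, then $u$ and $v$ are permutation matrices, and
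\[
v^{-1}Gv=(uv)^{-1}\,uGv\subseteq H.
\]
If in addition $|H|=|G|$, then counting gives
\begin{equation}\label{eq:coset}
H=v^{-1}Gv\qquad\text{and}\qquad\supp\kappa'=Gv.
\end{equation}
The same argument applies to $\{A(t)\}$, with $r_A$ and $G_A$.

\subsubsection*{Comparison of the Two Chains}
By Lemma~\ref{lem:sampling}(a), $(\tilde L,\tilde C,G)$ satisfies~\eqref{eq:cert} with $A$ in place of $W$. In the other direction, let $F_s$ be the event that $L(t)A(t:s')C(s')\notin G_A$ for some $t\ge s'\ge s$. These events decrease to a null event by~\eqref{eq:exact}. Lemma~\ref{lem:sampling}(b) therefore gives
\[
\sup_{t\ge s}d\big(L(t)W(t:s)C(s),G_A\big)\le2n^n\Pr(F_s\mid\bW)\to0\quad\textit{a.s.}
\]
So $(L,C,G_A)$ satisfies~\eqref{eq:cert}. Applying (iv) to each chain shows first that $r=r_A$, and then that $|G|=|G_A|$.

The events $\{L(t+1)A(t)C(t)\notin G_A\}$ are independent, and \textit{a.s.}\ only finitely many occur. By the Second Borel--Cantelli Lemma, their probabilities are summable. By Lemma~\ref{lem:sampling}(b), so are the numbers $\E\,d(L(t+1)W(t)C(t),G_A)$. Thus (i) holds with $G_A$ in place of $G$.

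\subsubsection*{Proof of (i) and (ii)}
Apply~\eqref{eq:coset} to $(L,C,G_A)$, and replace $L(t)$ by $vL(t)$ and $C(t)$ by $C(t)v^{-1}$. Then (i) holds with $G$, and some limit point of $\lambda_sC(s)$ is carried by $G$. Hence $a_t=R_0L(t)$ and $b_t=C(t)L_0$ meet the conditions of Remark~\ref{rem:any}. Multiplying its conclusions on the left by $L_0$, and~\eqref{eq:haar} also on the right by $R_0$, proves (ii).
\end{proof}

We next relate $r$ and $G$ to the classical notions.

\begin{definition}[\textbf{Ergodicity and Absolute Probability Sequences}]
A deterministic chain $\{Q(t)\}$ is \textit{ergodic} if, for every $s$, $Q(t:s)$ converges to a matrix with identical rows. Stochastic vectors $\bpsi(t)$ form an \textit{absolute probability sequence} if $\bpsi^T(t)=\bpsi^T(t+1)Q(t)$ for all $t$.
\end{definition}

A chain is ergodic if and only if it has exactly one absolute probability sequence~\cite{kolmogorov,blackwell}. For $k\ge1$, define the \textit{$k$th moment chain} by $Q_k(t)=\E[W(t)^{\otimes k}]$. It is a deterministic stochastic chain on $[n]^k$, and $Q_1=Q$.

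\begin{theorem}\label{thm:orbits}
For every independent chain, with $r$, $G$ and $\Pi$ as in Theorem~\ref{thm:matrix}, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Almost surely, $\p\mapsto\{\p^T\Pi(s)\}_s$ is a bijection from the probability vectors on $[r]$ onto the absolute probability sequences of $\{W(t)\}$.
\item For every $k$, $\p\mapsto\{\p^T\E[\Pi(s)^{\otimes k}]\}_s$ is a bijection from the $G$-invariant probability vectors on $[r]^k$ onto the absolute probability sequences of $\{Q_k(t)\}$. The extreme sequences thus correspond to the orbits of $G$ on $[r]^k$.
\item Start~\eqref{eq:adapt} at time $s$ from distinct states. Almost surely, the number of states that survive forever is at most $r$ for every $s$, and equals $r$ for all large $s$.
\end{enumerate}
Consequently, $r=1$ is equivalent to the a.s.\ ergodicity of $\{W(t)\}$, and also to a.s.\ finite-time agreement in~\eqref{eq:adapt} from every initial time and state. The expected chain is ergodic if and only if $G$ is transitive on $[r]$.
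\end{theorem}

\begin{proof}
(i) Each $\{\p^T\Pi(s)\}_s$ is an absolute probability sequence. The map is injective because $\Pi(s)C(s)$ is eventually invertible. Let $\bpsi$ be any absolute probability sequence. Since $\bpsi^T(s)=\bpsi^T(t)W(t:s)$, Theorem~\ref{thm:matrix}(iii) shows that the set of probability vectors $\p$ with $\bpsi^T(s)=\p^T\Pi(s)$ is nonempty. These sets are compact and decrease with $s$, so they have a common point.

(ii) Each listed sequence is an absolute probability sequence, because $\Pi(s+1)$ is independent of $W(s)$. Conversely, let $R(t)$ have law $\rho_t$. By independence and Theorem~\ref{thm:matrix}(iii),
\[
Q_k(t:s)=\E[W(t:s)^{\otimes k}]=\E[R(t)^{\otimes k}]\,\E[\Pi(s)^{\otimes k}]+o(1)\qquad(t\to\infty).
\]
So any absolute probability sequence $\bpsi$ has the stated form, with $\p^T$ a limit point of $\bpsi^T(t)\E[R(t)^{\otimes k}]$. This vector is $G$-invariant because $\rho_t=\rho_tm_G$. It is unique because Theorem~\ref{thm:matrix}(ii) gives
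\begin{equation}\label{eq:recover}
\bpsi^T(s)\,C(s)^{\otimes k}\to\p^T\,\frac1{|G|}\sum_{g\in G}g^{\otimes k}=\p^T.
\end{equation}

(iii) The number of states present at time $t$ is the rank of $A(t:s)$. By completeness for $\{A(t)\}$ in the finite semigroup of binary matrices, this rank is eventually at most $r$. By Theorem~\ref{thm:matrix}(i), it is at least $r$ when $s$ is large.
\end{proof}

For deterministic $\bW$, the final assertion contains Theorem~1 of~\cite{source}. In general, an ergodic expected chain can hide disagreement only if the surviving opinions are permuted transitively. This forces a rigid balance of influence.

\begin{corollary}\label{cor:equi}
Let $\{W(t)\}$ be an independent chain whose expected chain is ergodic, with absolute probability sequence $\bpsi$. Then $\bpsi^T(t)C(t)\to\frac1r\allone^T$. In particular:
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item If some limit point of $\bpsi(t)$ admits no partition of $[n]$ into two or more sets of equal mass, then $\{W(t)\}$ is a.s.\ ergodic.
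\item If every $Q(t)$ is doubly stochastic, then $r$ divides $n$. If also $n$ is prime, then $\{W(t)\}$ is a.s.\ ergodic if and only if $\sum_t\E\,d(W(t),\Sym_n)=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $G$ is transitive, the limit is~\eqref{eq:recover} with $k=1$. There are finitely many possible matrices $C(t)$, so every limit point of $\bpsi(t)$ splits into $r$ sets of equal mass. This gives (a). In (b), $\bpsi(t)=\allone/n$, so $r$ divides $n$.

Let $n$ be prime. If the chain is not \textit{a.s.}\ ergodic, then $r=n$. Taking $t=s$ in Theorem~\ref{thm:matrix}(i) shows that $L(t)$ and $C(t)$ are eventually permutation matrices, and the series converges by~\eqref{eq:sep}. Conversely, if the series converges, then $\E\,d(W(t:s),\Sym_n)\le\sum_{\ell\ge s}\E\,d(W(\ell),\Sym_n)\to0$ as $s\to\infty$. Hence $r=n$ by Theorem~\ref{thm:matrix}(iv).
\end{proof}

\section{VARIANTS AND EXTENSIONS}

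\subsection{Time-Reversed Dynamics}
The time-reversed chain of~\cite{source} is the recursion $z(t)=z(t+1)A(t)$ on the standard basis row vectors. Its limiting law is unique exactly when the expected chain is ergodic. We now describe all solutions of such a recursion, for any continuous action on a compact metric space.

\begin{theorem}\label{thm:reversed}
In the setting of Theorem~\ref{thm:semigroup}, let $S$ act continuously on the right on a compact metric space $X$. For every reversed process $z$ in $X$, there is a unique $G$-invariant law $p$ on $Xe$ such that $(\bW,z)$ has the law of $(\bW,\xi Y)$, where $\xi$ has law $p$ and is independent of $(\bW,Y)$. Every such $p$ occurs. The reversed process is unique in law if and only if $G$ is transitive on $Xe$. The process $z$ is a.s.\ a function of $\bW$ if and only if $p$ is the point mass at a fixed point of $G$.
\end{theorem}

\begin{proof}
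Each $\xi Y$ is a reversed process, with laws $p\lambda_s$. Let $z$ have laws $p_t$, and pass to a subsequence along which $p_t\to\bar p$ and $\rho_t\to\bar\rho$. By completeness, $p_s=p_t\mu_{t:s}\to\bar p\bar\rho\lambda_s$. So $p_s=p\lambda_s$ with $p=\bar p\bar\rho$. The identity $p=pm_G$ says that $p$ is $G$-invariant and carried by $Xe$. By~\eqref{eq:haar}, $p_sb_s\to p$, so $p$ is unique. There is exactly one invariant law if and only if there is exactly one orbit.

If $p$ is the point mass at a fixed point $x$, then $xY(s)=\lim_txa_tW(t:s)$ is a function of $\bW$. Conversely, suppose that $\xi Y$ is a function of $\bW$, and let $\xi'$ be a copy of $\xi$ independent of everything else. Then $\xi'Y$ is the same function of $\bW$, so $\xi Y(s)b_s=\xi'Y(s)b_s$ for all $s$. By~\eqref{eq:haar}, $\xi g=\xi'g$ for some $g\in G$. Hence $\xi=\xi'$ \textit{a.s.}, and $p$ is a point mass.
\end{proof}

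\subsection{Markov-Switched Chains}
The generality of Theorem~\ref{thm:semigroup} also allows dependence in time. Let the network have a \textit{mode} $\theta(t)$ in a finite set $\Theta$. Call the chain \textit{Markov-switched} if the conditional law of $(\theta(t+1),W(t))$, given $\theta(0),\dots,\theta(t)$ and $W(0),\dots,W(t-1)$, depends only on $t$ and $\theta(t)$. No homogeneity or irreducibility is assumed. The centering may now depend on the current mode.

\begin{theorem}\label{thm:markov}
For every Markov-switched chain with finitely many modes, there are deterministic matrices $a(t,\theta)\in\P_{n\times n}$ with the following property. For every $s$, the sequence $Z(t)=a(t,\theta(t))W(t:s)$ converges in distribution. Almost surely, it has finitely many limit points and satisfies $d(W(t:s),\P_{n\times n}Z(t))\to0$.
\end{theorem}

\begin{proof}
Let $S$ be the compact semigroup of pairs $(f,w)$, where $f:\Theta\to\Theta$ and $w:\Theta\to\P_{n\times n}$, with product
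\[
(f',w')(f,w)=\big(f'\circ f,\ \theta\mapsto w'(f(\theta))\,w(\theta)\big).
\]
Draw $F(t)=(f_t,w_t)$, independently over $t$ and of $\theta(0)$, so that $(f_t(\theta),w_t(\theta))$ has the prescribed conditional law for each $\theta$. The recursion $\theta(t+1)=f_t(\theta(t))$, $W(t)=w_t(\theta(t))$ reproduces the law of the chain. The value of $F(t:s)$ at $\theta(s)$ is $(\theta(t),W(t:s))$.

Apply Theorem~\ref{thm:semigroup} to $\{F(t)\}$, and let $a(t,\cdot)$ be the second component of $a_t$. Then $Z(t)$ is the second component of $a_tF(t:s)$ evaluated at $\theta(s)$, and $\theta(s)$ is independent of $F(t:s)$. All the assertions follow from Theorem~\ref{thm:semigroup}(ii) and~\eqref{eq:lossless}, once we show that $G$ is finite.

Write $e=(f_e,w_e)$. The elements $(f_e,w)$ of $G$ form a subgroup of finite index. For each fixed point $\theta$ of $f_e$, their values $w(\theta)$ form a group of stochastic matrices, which is finite by the reduction in the proof of Theorem~\ref{thm:matrix}. These values determine $w$, because $ge=g$ gives $w(\theta)=w(f_e(\theta))w_e(\theta)$ for all $\theta$.
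\end{proof}

\subsection{Friedkin--Johnsen and Nonlinear Updates}
Many opinion models have the form $\x(t+1)=F_t(\x(t))$, where $F_t$ maps a cube to itself and is $1$-Lipschitz in the maximum norm. One example is the Friedkin--Johnsen update $\x\mapsto\Lambda(t)W(t)\x+(I-\Lambda(t))\mathbf u$, with $\Lambda(t)$ diagonal with entries in $[0,1]$, on a cube $[-K,K]^n$ that contains the prejudices $\mathbf u$. Others are its random adaptation variants in~\cite{source}, and updates by minima, maxima or medians.

\begin{theorem}
Let $F_t$ be independent random $1$-Lipschitz maps of a compact metric space $X$ to itself. There are a compact group $G$ of isometries of a retract $X_0\subseteq X$ and deterministic $1$-Lipschitz maps $a_t:X\to X_0$ with the following property. For every deterministic initial time and state, $a_t(\x(t))$ converges in distribution and a.s.\ approaches a single random orbit of $G$. Any two trajectories with the same initial time, driven by the same maps, satisfy
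\[
\lim_{t\to\infty}d\big(a_t(\x(t)),a_t(\x'(t))\big)=\lim_{t\to\infty}d\big(\x(t),\x'(t)\big)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
By the Arzel\`a--Ascoli theorem, the $1$-Lipschitz maps form a compact semigroup in the uniform metric. Apply Theorem~\ref{thm:semigroup} and put $X_0=e(X)$. Each $g\in G$ is $1$-Lipschitz on $X_0$ with a $1$-Lipschitz inverse, and so is an isometry. Part (ii) gives the convergence assertions. The distance $d(\x(t),\x'(t))$ is nonincreasing, and $a_t$ cannot increase it. By~\eqref{eq:lossless}, some $1$-Lipschitz map undoes $a_t$ on both trajectories up to an error $o(1)$, which gives the reverse inequality in the limit.
\end{proof}

\section{EXAMPLES}\label{sec:examples}

\begin{example}[\textbf{Three Regimes for Two Agents}]
At time $t$, two agents exchange states with probability $p_t\le\frac13$, the second copies the first with probability $q_t\le\frac13$, and otherwise nothing happens. If $\sum q_t=\infty$, then $r=1$. If $\sum q_t<\infty$, then $r=2$. In that case $\det Q(t)=1-2p_t-q_t$ shows that the expected chain is ergodic exactly when $\sum p_t=\infty$. So $G=\Sym_2$ if $\sum p_t=\infty$, and $G$ is trivial otherwise.
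\end{example}

\begin{example}[\textbf{Every Permutation Group Occurs}]
Let the $W(t)$ be i.i.d.\ and uniform on a subgroup $H\subseteq\Sym_n$. Then $r=n$ and $G=H$, with $L(t)=C(t)=I$. For $n\ge3$, the alternating and symmetric groups give the same moment chains $Q_k$ for all $k\le n-2$. So these moments do not determine $G$.
\end{example}

\begin{example}[\textbf{The Need for Leaders}]
Agents $1$ and $2$ never update. Agent $3$ copies agent $1$ with probability $p_t$ and agent $2$ otherwise, where $p_t$ alternates between $\frac13$ and $\frac23$. Here $r=2$ and $G$ is trivial, but $W(t:s)$ does not converge in distribution. Whichever block contains agent $3$, it copies from the other block with probability at least $\frac13$. Thus the series in~\eqref{eq:sep} cannot be extended from the leaders to all agents.
\end{example}

\begin{example}[\textbf{The Need for Independence}]
Let $n=2$, and let one fair coin decide whether all the $W(t)$ are the identity or all are the exchange. Deterministic matrices $a_t$ that satisfy~\eqref{eq:lossless} must approach $\Sym_2$. Then $a_tW(t:0)$ is deterministic for even $t$, and takes two distant values with equal probability for large odd $t$. So it does not converge in distribution. Theorem~\ref{thm:markov} does apply, with the coin as the mode.
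\end{example}

\section{CONCLUSION}
Independence in time is enough to give products of stochastic matrices a finite structure: $r$ limiting opinions, carried by deterministic leaders and shuffled by a permutation group. Random adaptation preserves this structure, and the expected chain detects only its orbits. The underlying convergence theorem holds in every compact metrizable semigroup.

Our results give no rates, and our leaders and blocks depend on the laws of the entire chain. Two natural questions are when they can be computed from a finite horizon, and which groups $G$ are compatible with a prescribed expected chain.

\section*{Appendix}

The first lemma is the known description of idempotent measures~\cite{pym,hr}; see also~\cite[Ch.~2]{hm}.

\begin{lemma}\label{lem:idempotent}
Let $\omega$ be a law on a compact metrizable semigroup with $\omega\omega=\omega$. Then $K=\supp\omega$ is a subsemigroup and contains an idempotent $e$. The set $G=eKe$ is a compact group with identity $e$, and $\omega=\alpha\,m_G\,\beta$, where $\alpha$ and $\beta$ are laws carried by the idempotents of $Ke$ and of $eK$, respectively. In particular,
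\[
e\omega=m_G\beta,\qquad e\omega e=m_G,\qquad\omega e\omega=\omega.
\]
\end{lemma}

To obtain the three identities, note that if $f\in Ke$ is idempotent, then $ef$ is an idempotent of the group $G$, so $ef=e$. Hence $e\alpha=e$, and likewise $\beta e=e$.

\begin{lemma}\label{lem:dense}
For every compact metric space $S$, there is a function $c:(0,\infty)\to(0,1]$ with the following property. For every law $\lambda$ on $S$, some point $a$ satisfies $\lambda\{x:d(x,a)\le\eps\}\ge c(\eps)$ for all $\eps>0$.
\end{lemma}

\begin{proof}
For each $j\ge1$, fix a partition of $S$ into $N_j<\infty$ Borel sets of diameter at most $2^{-j}$. Let $E_0=S$. Let $E_j$ be the intersection of $E_{j-1}$ with a cell of the $j$th partition, chosen so that $\lambda(E_j)\ge\lambda(E_{j-1})/N_j$. The closures of the $E_j$ have a common point $a$. The closed ball of radius $2^{-j}$ about $a$ contains $E_j$, so its mass is at least $1/(N_1\cdots N_j)$.
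\end{proof}

\begin{lemma}\label{lem:sampling}
Let $L\in\P_{k\times n}$ and $C\in\P_{n\times k}$ be deterministic, let $H$ be a subgroup of $\Sym_k$, and let $t\ge s$. Put $M=LW(t:s)C$ and $N=LA(t:s)C$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item We have $\E\,d(N,H)\le k\,\E\,d(M,H)$.
\item If $L$ and $C$ are binary, then $d(M,H)\le2k^k\Pr(N\notin H\mid\bW)$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\bW$ throughout. For a stochastic matrix $P$ and a permutation $g$, we have $d(P,g)=2\max_a(1-P_{a,g(a)})$.

(a) Let $g\in H$ be nearest to $M$. Since $N$ has conditional mean $M$, the conditional mean of $d(N,g)$ is at most $2\sum_a(1-M_{a,g(a)})\le k\,d(M,g)$.

(b) Follow the choices backward from time $t$ to time $s$, starting at the $k$ agents selected by $L$. If $N=g$ is a permutation, then the $a$th path ends in block $g(a)$. Paths that meet stay together, so the $k$ paths occupy distinct agents at every time. Any such $k$-tuple of paths uses distinct choices, and so its probability is the product of the weights along all its steps. Summing over these tuples, and then dropping the requirement of distinct agents, gives
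\[
\Pr(N=g\mid\bW)\le\prod_aM_{a,g(a)}.
\]
Let $\zeta:[k]\to[k]$ be a random map whose values are drawn independently from the rows of $M$. Summing over $g\in H$ shows that $q:=\Pr(\zeta\notin H\mid\bW)\le\Pr(N\notin H\mid\bW)$.

Let $h(a)$ index a largest entry in row $a$ of $M$, so that $M_{a,h(a)}\ge1/k$. If $h\notin H$, then $q\ge k^{-k}$, and $d(M,H)\le2\le2k^kq$. If $h\in H$, then a map that differs from $h$ only at $a$ is not a permutation. Hence $q\ge k^{1-k}(1-M_{a,h(a)})$ for every $a$, and $d(M,h)\le2k^{k-1}q$.
\end{proof}

\end{document}
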